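\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathbb B}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\txi}{\tilde\xi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\title{Near-Optimal Rates for Oracle-Based Convex Stochastic Optimization from Scalar Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targeted distributionally robust optimization sees the data only through estimates of scalar expectations, which lets one model serve many data processes. We determine how much a tractable method can deduce from such estimates. Consider a convex stochastic program in dimension $d$ whose feasible set is given by an oracle. Allow polynomially many oracle calls and adaptively chosen estimates, each with the error bound of a mean of $n$ observations. If this bound is of Bernstein type and the loss has bounded central moments of order $q\in[2,\infty]$, the optimal excess risk is $\sqrt{d/n}+(d^2/n)^{1-1/q}$ for $n\gtrsim d^2$. If the bound is of Hoeffding type and the loss is bounded, it is $\min\{1,d/\sqrt n\}$. Both statements hold up to factors logarithmic in $d$, $n$, and the conditioning of the problem. The second shows that the tolerance $\epsilon/d$ of the statistical query algorithm of Feldman, Guzm\'an, and Vempala is optimal in its oracle model, already for linear losses. This settles two of their open problems in that model. When the feasible set is known and computation is unrestricted, Bernstein-type estimates give the rate $\sqrt{d/n}$ for all bounded convex losses, whereas Hoeffding-type estimates can require $n\ge d^{1.06}$ for constant accuracy. We do not determine the exact exponent in this last case.
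\end{abstract}

\noindent\textbf{Key words:} distributionally robust optimization, targeted ambiguity sets, statistical queries, oracle complexity, heavy-tailed distributions

\section{Introduction}

Data-driven optimization seeks a good solution of
\begin{equation}\label{eq:problem}
\min_{x\in\X}\;L(x),\qquad L(x):=\EE_{\PP^\star}[\ell(x,\txi)],
\end{equation}
where $\X\subseteq\RR^d$ and $\ell(\cdot,\xi)$ are convex and the distribution $\PP^\star$ is unknown. Distributionally robust optimization (DRO) does so by hedging against an ambiguity set of distributions that are compatible with the data.

Fang et al.\ (2026) build this set from the loss itself. Given an estimate $\hat\mu(z)$ of $L(z)$ for each decision $z$, they admit a distribution $\QQ$ if it meets a moment budget and satisfies $\EE_\QQ[\ell(z,\txi)]\le\hat\mu(z)+\epsilon$ for all $z\in\X$. The appeal of this targeted construction is its modularity. The data enter only through scalar estimates, so a scalar concentration inequality for $N$ observations yields excess risk $\widetilde O(\sqrt{d/N})$, whatever process produced them. The exact model, however, has one constraint for every decision. Its tractable version keeps finitely many, and the error bound for that version contains a domination constant that is not controlled in terms of $d$. This raises the question on which the whole approach rests: \emph{what guarantee can a tractable method deduce from scalar concentration alone?}

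To make the answer independent of any particular formulation, we let the method request the mean of any bounded statistic of the data, adaptively. This is the statistical query model of Kearns (1998). For bounded convex losses and a feasible set given by an oracle, Feldman, Guzm\'an, and Vempala (2021) showed that estimates with additive error $\epsilon/d$ suffice to solve \eqref{eq:problem} to accuracy $\epsilon$. They also showed that an error of at most about $\epsilon/\sqrt d$ is necessary, and they posed the gap as an open problem. For linear losses they attained $\epsilon/\sqrt d$ by using the John ellipsoid, and they asked whether a separation oracle can replace that knowledge.

The answer depends on the form of the scalar inequality. We call an estimate \emph{range-type} if its error scales with the range of the statistic, as in Hoeffding's inequality. We call it \emph{variance-type} if its leading error scales with the standard deviation, as in Bernstein's inequality. Both forms occur among the applications of Fang et al.\ (2026).

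\medskip
\noindent\textbf{Informal Theorem.} \emph{Suppose that the loss is bounded and that polynomially many estimates are available, each with the error bound of a mean of $n$ observations. Up to logarithmic factors and truncation at one, the optimal worst-case excess risk is as follows.}
\begin{center}
\begin{tabular}{lcc}
\toprule
Access to $\X$ & Variance-type & Range-type\\
\midrule
Polynomially many oracle calls & $\sqrt{d/n}+d^2/n$ & $d/\sqrt n$\\
Known, unrestricted computation & $\sqrt{d/n}$ & constant for $n\le d^{1.06}$\\
\bottomrule
\end{tabular}
\end{center}

The upper bound $d/\sqrt n$ and the lower bound $\sqrt{d/n}$ are due to Feldman et al.\ (2021). The remaining bounds are our contributions.
\begin{itemize}
\item \textbf{A polynomial-time method under moment conditions on the loss.} From variance-type estimates we compute, up to negligible error, the exact value and subgradient of the expected loss under some distribution in a small targeted ambiguity set around $\PP^\star$. For losses with $q\ge2$ central moments and $n\gtrsim d^2$, this gives excess risk $\widetilde O(\sqrt{d/n}+(d^2/n)^{1-1/q})$. For bounded losses, the required $n$ falls from $d^2/\epsilon^2$ to $\widetilde O(d/\epsilon^2+d^2/\epsilon)$.

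\item \textbf{Matching lower bounds for oracle-based procedures.} Both terms are necessary for every $q$, and $d/\sqrt n$ is necessary for range-type estimates. The hard instances have linear losses and symmetric feasible sets. Thus, in the oracle model, the gap of Feldman et al.\ closes at $\epsilon/d$, and their question on linear losses has a negative answer.

\item \textbf{The role of knowing the feasible set.} For bounded losses and unrestricted computation on a known $\X$, the term $d^2/n$ disappears. Range-type estimates still cannot attain $\sqrt{d/n}$, even for the hinge loss on an explicit polytope.
\end{itemize}

\subsection{Related Literature}

\noindent\textbf{Optimization from approximate expectations.} The closest work is Feldman et al.\ (2021). The two open problems appear in Sections 1.2 and 1.4 of its arXiv version. When only approximate objective values are available, error $\epsilon/d$ is sufficient (Belloni et al.\ 2015, Feldman et al.\ 2021) and essentially necessary (Risteski and Li 2016). That lower bound does not cover general statistics, which can be much more informative than loss values. Variance-sensitive queries originate with Feldman et al.\ (2017) and were extended to real-valued statistics by Feldman (2017). Li et al.\ (2019) study mean estimation by statistical queries in a known norm.

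\smallskip
\noindent\textbf{Robust gradients and reweighting.} Robust stochastic convex optimization usually assumes that gradients have bounded covariance, and its error is proportional to the resulting scale; see Gao et al.\ (2025). In our bound the size of the gradients enters only through logarithms. Our trimming step adapts the outlier removal of Blum et al.\ (1998) and Dunagan and Vempala (2004). The linear reweighting is familiar from calibration in survey sampling (Deville and S\"arndal 1992).

\smallskip
\noindent\textbf{Tools for the remaining results.} Hidden spikes are classical in oracle lower bounds (Brieden et al.\ 2001), as are hidden directions in statistical query lower bounds (Diakonikolas et al.\ 2017, Dudeja and Hsu 2021). Our concentration lemma for random equators follows the method of Klartag and Regev (2011). We combine these ideas with hidden facets that keep the loss bounded. The results for known sets use optimal designs (Kiefer and Wolfowitz 1960) and a low-rank approximation of a Hadamard-type matrix in the spirit of Alman and Williams (2017).

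\subsection{Paper Structure and Notation}

\noindent\textbf{Paper structure.} Section~\ref{sec:model} presents the model and the algorithm. Section~\ref{sec:lower} gives the matching lower bounds, and Section~\ref{sec:known} treats known feasible sets. Proofs are in the appendices.

\smallskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its unit ball, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The indicator of $S$ is $\I_S$, and $[k]:=\{1,\dots,k\}$. Unmarked expectations are under $\PP^\star$, and $L_\QQ(x):=\EE_\QQ[\ell(x,\txi)]$. The excess risk of $x$ is $L(x)-\min_\X L$, and is infinite if $x\notin\X$. The letters $c$ and $C$ denote positive absolute constants.

\section{Convex Optimization from Scalar Estimates}\label{sec:model}

Let $d\ge2$, and let $\X$ be a compact convex set with $r\B\subseteq\X\subseteq R\B$. The loss is convex and continuous in $x$. A \emph{statistic} is a Borel function $\phi$ of $\xi$ with values in $[0,1]$. Given an accuracy level $n\ge4$, an estimator answers each statistic with a number $\hat\mu(\phi)$ that satisfies one of the bounds
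\begin{equation}\label{eq:types}
|\hat\mu(\phi)-\EE\phi|\le
\begin{cases}
1/\sqrt n &\text{(range-type)},\\[2pt]
\sqrt{\Var(\phi)/n}+1/n &\text{(variance-type)}.
\end{cases}
\end{equation}
Nothing else is assumed about the estimator, so a guarantee must hold for all answers that respect \eqref{eq:types}. After rescaling, a variance-type estimator gives
\begin{equation}\label{eq:second}
|\hat\mu(\psi)-\EE\psi|\le\sqrt{\EE\psi^2/n}+2b/n\qquad\text{whenever }|\psi|\le b.
\end{equation}
Our algorithms use only this consequence.

An \emph{oracle call} returns either the projection of a given point onto $\X$ or the least-norm maximizer over $\X$ of a given linear function. In particular, the oracle provides membership and separation. A \emph{procedure with budget $Q$} requests at most $Q$ statistics, makes at most $Q$ oracle calls, and returns a decision. It may be adaptive and randomized, and its other computations are unrestricted. We even allow a statistic to be a program that makes up to $Q$ oracle calls on each input $\xi$. The procedure knows $\ell$ and the numerical parameters, but not $\PP^\star$ or its support.

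We use the following assumptions.
\begin{enumerate}
\item[(A)] \emph{Loss moments.} For some $q\in[2,\infty]$ and $\sigma>0$, we have $\|\ell(x,\txi)-L(x)\|_q\le\sigma$ for all $x\in\X$.
\item[(B)] \emph{Finite scale.} For some $G\ge\sigma$ and a given measurable subgradient $g(x,\xi)$ of $\ell(\cdot,\xi)$, we have $\EE[\ell(x,\txi)^2+R^2\|g(x,\txi)\|^2]\le G^2$ for all $x\in\X$.
\end{enumerate}
Assumption (A) admits Pareto-type tails. We call the loss \emph{bounded} if, almost surely, its values on $\X$ lie in a known interval of length $\sigma$. A bounded loss satisfies (A) with $q=\infty$.

\subsection{Performance Guarantees}

An estimated subgradient can give a poor cut, because (A) does not control the effect of gradient errors. The assumption does control the effect of reweighting $\PP^\star$. We therefore look for an estimate that is the mean of the subgradient under a slight \emph{nonnegative} reweighting. Nonnegativity is what preserves the subgradient inequality.

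Let $Y=Y(\txi)\in\RR^m$ and $0<\lambda\le1/m$. Put $\kappa:=\log(1/\lambda)$ and $T:=n/(2^{10}m\kappa)$. The following routine starts with $W=I$ and with $S$ equal to the whole sample space.
\begin{enumerate}
\item \emph{Trim.} Replace $S$ by $S\cap\{\|WY\|^2\le T\}$.
\item \emph{Estimate.} Form a symmetric estimate $\hat H$ of
\[
H:=\EE[\I_S(WY)(WY)^\top]+\lambda WW^\top
\]
by applying \eqref{eq:second} to the entries of the first term.
\item \emph{Stretch or stop.} If a unit vector $u$ has $u^\top\hat Hu<3/8$, replace $W$ by $(I+(\sqrt2-1)uu^\top)W$ and return to Step 1. Otherwise, estimate $\EE[\I_SWY]$ coordinatewise by $\hat z$ and output $\hat Y:=W^{-1}\hat z$.
\end{enumerate}

\begin{proposition}\label{prop:mean}
Let $m\ge3$, $\EE\|Y\|^2\le2$, and $n\ge2^{13}m^2\kappa^2$. Under \eqref{eq:second}, the routine uses $O(m^3\kappa)$ estimates. Its output satisfies
\[
\hat Y=\EE[\I_S(1+h)Y]+\zeta,\qquad\|\zeta\|\le\sqrt\lambda/20,
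\]
for a function $h$ with $|h|\le3/8$ on $S$, where
\[
\PP^\star(S^c)\le 2^{10}m^2\kappa^2/n\qquad\text{and}\qquad\|\I_Sh\|_2\le6\sqrt{m\kappa/n}.
\]
\end{proposition}

We apply the proposition to the loss and its subgradient at a point $x$. The weights $\I_S(1+h)$ define a distribution $\QQ$ for which $\sup_{z\in\X}|L_\QQ(z)-L(z)|$ is small. Thus $\QQ$ belongs to a targeted ambiguity set centered at $\PP^\star$. The routine reveals a supporting hyperplane of $L_\QQ$ at $x$ without identifying $\QQ$, and this is enough for the ellipsoid method.

\begin{theorem}\label{thm:upper}
Assume (A) and (B), and let $\kappa:=\log(nG^2/\sigma^2)$. Suppose that the estimates are variance-type and that $n\ge2^{13}(d+2)^2\kappa^2$. Then a deterministic procedure returns a decision with excess risk at most
\[
C\sigma\left[\sqrt{\frac{d\kappa}{n}}+\left(\frac{d^2\kappa^2}{n}\right)^{1-1/q}\right].
\]
It needs only separation for $\X$. Its budget and its number of arithmetic operations are polynomial in $d$, $\kappa$, and $\log(R/r)$.
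\end{theorem}

The first term is the cost of the reweighting $h$, and the second is the cost of trimming. For $q>2$, the first term dominates once $n\gtrsim d^{(3q-4)/(q-2)}$, up to logarithms. For bounded losses this threshold is $d^3$.

\begin{remark}[The VSTAT oracle]\label{rem:vstat}
The oracle $\mathrm{VSTAT}(n)$ of Feldman et al.\ (2017) has error $\max\{1/n,\sqrt{\EE\phi(1-\EE\phi)/n}\}$. A variance-type estimator of level $4n$ meets this bound. Conversely, split $\psi$ by sign and into the layers $2^{-j-1}b<|\psi|\le2^{-j}b$ for $0\le j<k:=\lceil\log_2n'\rceil$. By Cauchy--Schwarz, estimating the layers with $\mathrm{VSTAT}(n')$ gives total error at most $2\sqrt{2k\,\EE\psi^2/n'}+5b/n'$. Hence \eqref{eq:second} holds for some $n'=O(n\log n)$, and our variance-type rates also hold for VSTAT, up to logarithms.
\end{remark}

\subsection{Applications}

Suppose that each round of statistics is evaluated on a fresh, independent batch of $N$ observations. Let $t:=\log(2Q/\delta)$. Bernstein's inequality gives \eqref{eq:second} for all requested statistics with probability $1-\delta$, at the following levels:
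\begin{itemize}
\item $n\asymp N/t$ for independent data;
\item $n\asymp\gamma_0N/t$ for a stationary Markov chain with absolute spectral gap $\gamma_0$ (Jiang et al.\ 2018);
\item $1/n\asymp\omega+t/N$ when a fraction $\omega$ of each batch of independent data is replaced by outliers;
\item $n\asymp\underline\pi N/t$ under inverse probability weighting with known propensities of at least $\underline\pi$.
\end{itemize}
Theorem~\ref{thm:upper} applies to each case without modification. Note that $n$ measures the accuracy of one estimate and is not the total number of observations.

\section{Lower Bounds for Oracle-Based Procedures}\label{sec:lower}

We now show that the trimming term is unavoidable and that range-type estimates are strictly weaker.

\begin{theorem}\label{thm:lower}
Let $\Lambda:=\lceil10\log(Qd)\rceil$ and suppose that $d\ge4000\Lambda^2$. Fix $n\ge4$, $\sigma>0$, and a procedure with budget $Q$. In each case below, there are an instance and an estimator of the stated type for which the bound holds with probability at least $2/3$.
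\begin{enumerate}
\item[(i)] For variance-type estimates and any $q\in[2,\infty]$, the excess risk is at least
\[
c\,\sigma\Lambda^{-3}\min\left\{1,\ \sqrt{d/n}+(d^2/n)^{1-1/q}\right\}.
\]
\item[(ii)] For range-type estimates and $q=\infty$, the excess risk is at least $c\,\sigma\Lambda^{-2}\min\{1,d/\sqrt n\}$.
\end{enumerate}
The instance has a linear loss and a centrally symmetric feasible set. It satisfies (A) and (B) with $G=\sigma d$ and $R/r\le d$. The loss is bounded when $q=\infty$.
\end{theorem}

The feasible set in the proof is a ball with two hidden modifications. The first is a long spike in a random direction $v$. The data are generated from points orthogonal to $v$, which gives the tip of the spike a low cost. This orthogonality changes the mean of a fixed statistic by only $\widetilde O(1/d)$ standard deviations. The second modification consists of facets, one pair for each point in the support, which remove the decisions at which the loss would be large. Neither the estimates nor the oracle reveal these modifications.

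For range-type estimates, the matching upper bound is the following result of Feldman et al.\ (2021, Section 1.4). If $|\ell|\le1$ and $\X$ has a membership oracle, a randomized algorithm finds an $\epsilon$-optimal decision using $O(d^2\log(1/\epsilon))$ estimates of additive tolerance $\Omega(\epsilon/d)$. Its running time is polynomial in $d$, $1/\epsilon$, and $\log(R/r)$.

\begin{corollary}\label{cor:complexity}
Fix $a\ge1$. Consider bounded convex losses with $\sigma=1$ and feasible sets with $R/r\le d^a$, and let $d^{-a}\le\epsilon\le(\log d)^{-4}$. For every sufficiently large polynomial budget, the least $n$ that guarantees excess risk $\epsilon$ with probability $2/3$ is
\[
\widetilde\Theta\left(\frac d{\epsilon^2}+\frac{d^2}\epsilon\right)\ \text{for variance-type estimates},\qquad
\widetilde\Theta\left(\frac{d^2}{\epsilon^2}\right)\ \text{for range-type estimates}.
\]
The same holds for the subclass of linear losses on symmetric sets.
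\end{corollary}

In particular, no oracle-based procedure with polynomial budget attains $n=\widetilde O(d/\epsilon^2)$ for all bounded linear losses and all accuracies, with either type of estimate.

\begin{remark}[Consequences for sampled ambiguity sets]
Consider a targeted DRO model with polynomially many test decisions. Suppose that it is solved through an oracle for $\X$ and that its only support information is a known ball. This is a procedure in our sense, whether the tests are random or adaptive. The estimators in Theorem~\ref{thm:lower} satisfy their scalar bounds surely, and hence at every confidence level. The rate $\widetilde O(\sqrt{d/N})$ of the exact model therefore cannot be derived for such a model from scalar concentration alone, uniformly in $d$ and $N$. The theorem does not restrict methods that inspect individual observations or exploit further properties of the data process.
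\end{remark}

\section{Extensions to Known Feasible Sets}\label{sec:known}

Suppose now that the procedure knows $\X$ and that only the number of statistics is limited. An optimal design then expresses the supporting hyperplanes of all sample losses through finitely many known ones. One-sided confidence bounds on the coefficients give a valid cut.

\begin{theorem}\label{thm:known}
Suppose that the loss is bounded, $\X$ is known, the estimates are variance-type, and $n\ge d+1$. A deterministic procedure with unrestricted computation attains excess risk $C\sigma\sqrt{d/n}$ using $O(d^4\log(nR/r))$ statistics.
\end{theorem}

The cube instance in Appendix~\ref{app:cube} shows that this rate is optimal up to logarithms. Hence the term $d^2/n$ is due to restricted access to the feasible set. For linear losses on a known set, range-type estimates already give $\sqrt{d/n}$ (Feldman et al.\ 2021). This fails as soon as the loss has two affine pieces.

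\begin{theorem}\label{thm:hinge}
For infinitely many $d$, there is an explicit set $\Xi\subset\RR^d$ of at most $d^2$ points such that $\X:=\{x:\xi^\top x\ge-1\ \forall\xi\in\Xi\}$ is a polytope with the following property. Let $\ell(x,\xi):=\max\{0,1-\xi^\top x\}$, which takes values in $[0,2]$, and let $n\le d^{1.06}$. For every procedure that requests at most $\exp(d^{0.001})$ statistics, there are a distribution on $\Xi$ and a range-type estimator for which the excess risk is at least $1/5$ with probability at least $2/3$.
\end{theorem}

\section{Concluding Remarks}

Scalar concentration does support tractable convex optimization, and the form of the inequality determines the cost. With oracle access to the feasible set, Hoeffding-type bounds lose a factor $\sqrt d$ relative to the rate $\sqrt{d/n}$. For losses with more than two moments, Bernstein-type bounds recover that rate beyond a polynomial threshold on $n$, which we have identified up to logarithms. Two questions remain. The exponent of $d$ in the required $n$ for range-type estimates on a known set lies between $1.06$ and $2$. It is also open whether Theorem~\ref{thm:known} can be achieved in polynomial time for explicitly described polytopes.

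\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Alman J, Williams R (2017) Probabilistic rank and matrix rigidity. \emph{Proc.\ STOC}.

Ball K (1997) An elementary introduction to modern convex geometry. \emph{Flavors of Geometry} (Cambridge University Press).

Beckner W (1992) Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA} 89.

Belloni A, Liang T, Narayanan H, Rakhlin A (2015) Escaping the local minima via simulated annealing: Optimization of approximately convex functions. \emph{Proc.\ COLT}.

Blum A, Frieze A, Kannan R, Vempala S (1998) A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica} 22.

Brieden A, Gritzmann P, Kannan R, Klee V, Lov\'asz L, Simonovits M (2001) Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika} 48.

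Deville JC, S\"arndal CE (1992) Calibration estimators in survey sampling. \emph{J.\ Amer.\ Statist.\ Assoc.} 87.

Diakonikolas I, Kane DM, Stewart A (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc.\ FOCS}.

Dudeja R, Hsu D (2021) Statistical query lower bounds for tensor PCA. \emph{J.\ Mach.\ Learn.\ Res.} 22.

Dunagan J, Vempala S (2004) Optimal outlier removal in high-dimensional spaces. \emph{J.\ Comput.\ System Sci.} 68.

Fang L, Cheng J, Hanasusanto GA, Wang Y (2026) Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.

Feldman V (2017) Dealing with range anxiety in mean estimation via statistical queries. \emph{Proc.\ ALT}.

Feldman V, Grigorescu E, Reyzin L, Vempala S, Xiao Y (2017) Statistical algorithms and a lower bound for detecting planted cliques. \emph{J.\ ACM} 64.

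Feldman V, Guzm\'an C, Vempala S (2021) Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{Math.\ Oper.\ Res.} 46. arXiv:1512.09170.

Gao C, Lowy A, Zhou X, Wright SJ (2025) Optimal rates for robust stochastic convex optimization. \emph{Proc.\ FORC}. arXiv:2412.11003.

Jiang B, Sun Q, Fan J (2018) Bernstein's inequality for general Markov chains. arXiv:1805.10721.

Kearns M (1998) Efficient noise-tolerant learning from statistical queries. \emph{J.\ ACM} 45.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. \emph{Canad.\ J.\ Math.} 12.

Klartag B, Regev O (2011) Quantum one-way communication can be exponentially stronger than classical communication. \emph{Proc.\ STOC}.

Li J, Nikolov A, Razenshteyn I, Waingarten E (2019) On mean estimation for general norms with statistical queries. \emph{Proc.\ COLT}.

Risteski A, Li Y (2016) Algorithms and matching lower bounds for approximately-convex optimization. \emph{Proc.\ NeurIPS}.

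\endgroup

\appendix

\section{Proofs of Section~\ref{sec:model}}

\subsection{Reweighted Means}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Note that $\kappa\ge\log3>1$. Consider the potential $\Phi:=\tr H-2\log\det W$. Initially, $\Phi\le2+m\lambda\le m$. For $s>0$, we have $\tr(sH)\ge m+\log\det(sH)$. Since $H\succeq\lambda WW^\top$, it follows that
\begin{equation}\label{eq:potential}
s\tr H-2\log\det W\ge m-m\kappa+m\log s.
\end{equation}
With $s=1$, this shows that $\Phi$ can fall by at most $m\kappa$ in total. With $s=1/2$, it shows that $\tr H\le2m(\kappa+\log2)\le4m\kappa$ whenever $\Phi\le m$.

We verify inductively that $\Phi$ never increases. Step 1 lowers $\Phi$ by at least $T$ times the probability removed. After that step, $\EE[\I_S\|WY\|^4]\le T\tr H\le4m\kappa T$. Summing the errors \eqref{eq:second} in the Frobenius norm gives
\[
\|\hat H-H\|_F\le\sqrt{4m\kappa T/n}+2mT/n\le2^{-4}+2^{-9}<1/8.
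\]
A stretch therefore occurs only along a direction with $u^\top Hu<1/2$. It changes $\Phi$ by $u^\top Hu-\log2<-1/6$. Consequently, there are at most $6m\kappa$ stretches, and the final set satisfies $\PP^\star(S^c)\le m\kappa/T=2^{10}m^2\kappa^2/n$. At termination, $H\succeq I/4$.

Let $\Delta:=\hat z-\EE[\I_SWY]$. By \eqref{eq:second},
\[
\|\Delta\|\le\sqrt{4m\kappa/n}+2\sqrt{mT}/n\le3\sqrt{m\kappa/n}.
\]
Set $a:=H^{-1}\Delta$ and $h:=a^\top WY$. Then
\[
\hat z=\EE[\I_SWY]+Ha=\EE[\I_S(1+h)WY]+\lambda WW^\top a,
\]
which is the claimed representation with $\zeta:=\lambda W^\top a$. On $S$, we have $|h|\le4\|\Delta\|\sqrt T\le3/8$. Finally,
\[
\EE[\I_Sh^2]+\|\zeta\|^2/\lambda=a^\top Ha\le4\|\Delta\|^2\le36m\kappa/n<1/400.
\]
This proves the remaining bounds.
\end{proof}

\subsection{Performance Guarantees}

Call an affine function $A_x$ a \emph{$\delta$-minorant at} $x\in\X$ if $A_x\le L$ on $\X$ and $A_x(x)\ge L(x)-\delta$. The next lemma is the standard analysis of the ellipsoid method.

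\begin{lemma}\label{lem:ellipsoid}
Suppose that $L$ varies by at most $V\ge\delta$ on $\X$. Suppose that at each $x\in\RR^d$ we can obtain either a $\delta$-minorant at $x$ or a halfspace that contains $\X$ and has $x$ on its boundary. Then $O(d^2\log(2VR/(\delta r)))$ such steps yield a decision with excess risk at most $2\delta$.
\end{lemma}

\begin{proof}
Run the ellipsoid method from $R\B$. Cut with the given halfspace or with $\{y:A_x(y)\le A_x(x)\}$. If some $A_x$ is constant, then $x$ is $\delta$-optimal and we stop.

Let $x^\star$ minimize $L$. The set $x^\star+(\delta/V)(\X-x^\star)$ lies in $\X$, contains a ball of radius $\delta r/V$, and consists of $\delta$-optimal points. Each step multiplies the volume by at most $e^{-1/(2d+2)}$. Within the stated number of steps, some point $y$ of this set is therefore cut off, necessarily by a minorant. For that minorant, $A_x(x)<A_x(y)\le L(x^\star)+\delta$. The center with the smallest value $A_x(x)$ thus has excess risk at most $2\delta$.
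\end{proof}

If $V<\delta$, every feasible decision already meets this bound.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $x\in\X$. Apply Proposition~\ref{prop:mean} with $m=d+2$, $\lambda=\sigma^2/(nG^2)$, and
\[
Y:=\bigl(1,\ \ell(x,\txi)/G,\ Rg(x,\txi)/G\bigr).
\]
Write $w:=\I_S(1+h)$ and $p:=2^{10}m^2\kappa^2/n\le1/8$. Then $0\le w\le11/8$ and $\EE w\ge\frac78\cdot\frac58>\frac12$. Let $\QQ$ have density $w/\EE w$ with respect to $\PP^\star$.

For $z\in\X$, put $D_z:=\ell(z,\txi)-L(z)$. Since $\EE D_z=0$ and $w-1=\I_Sh-\I_{S^c}$, H\"older's inequality and (A) give
\begin{equation}\label{eq:targeted}
|L_\QQ(z)-L(z)|=\frac{|\EE[(w-1)D_z]|}{\EE w}\le2\sigma\left(6\sqrt{m\kappa/n}+p^{1-1/q}\right)=:\rho.
\end{equation}

Next, $\hat Y=(\EE w)\EE_\QQ Y+\zeta$, and its first coordinate satisfies $\hat Y_1\ge1/2-1/20$. Also, $\|\EE_\QQ Y\|\le\frac{11}4\sqrt2<4$. Hence
\[
\left\|\hat Y/\hat Y_1-\EE_\QQ Y\right\|=\frac{\|\zeta-\zeta_1\EE_\QQ Y\|}{\hat Y_1}\le\sqrt\lambda.
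\]
From $\hat Y/\hat Y_1$ we read off $\hat L$ and $\hat g$ such that $|\hat L-L_\QQ(x)|$ and $R\|\hat g-\EE_\QQ g(x,\txi)\|$ are both at most $\sigma/\sqrt n\le\rho/12$.

Because $\QQ$ is a probability distribution, $\EE_\QQ g(x,\txi)$ is a subgradient of $L_\QQ$ at $x$. Together with \eqref{eq:targeted}, this gives
\[
\hat L+\hat g^\top(y-x)\le L_\QQ(y)+3\sigma/\sqrt n\le L(y)+2\rho\qquad\forall y\in\X.
\]
Moreover, $\hat L\ge L(x)-2\rho$. Thus $A_x(y):=\hat L+\hat g^\top(y-x)-2\rho$ is a $4\rho$-minorant at $x$.

Lemma~\ref{lem:ellipsoid} with $V=2G$ now gives excess risk at most $8\rho$. It uses $O(d^2(\kappa+\log(R/r)))$ centers, each requiring one separation call and $O(d^3\kappa)$ estimates.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

All our lower bounds follow one scheme. We fix the internal randomness of the procedure and run it with \emph{reference answers} that do not depend on the instance. This fixes its statistics, its oracle calls, and its output. We then draw an instance at random and show that, with probability at least $2/3$, all reference answers are valid and the output is poor. The estimator returns the reference answer whenever it is valid and the true mean otherwise. Averaging over the internal randomness yields a single hard instance.

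\subsection{Concentration on a Random Equator}

Let $U$ be the uniform distribution on the unit sphere of $\RR^d$, and draw $v\sim U$. Given $v$, draw $\theta^1,\dots,\theta^J$ independently and uniformly from the unit sphere of $v^\perp$, where $J:=d^4$. Let $\hat U$ be their empirical distribution, and put $\eta:=13\Lambda/d$.

\begin{lemma}\label{lem:equator}
Under the assumptions of Theorem~\ref{thm:lower}, let $f$ be a fixed Borel function on the sphere with values in $[0,1]$. Denote its standard deviations under $U$ and $\hat U$ by $s$ and $\hat s$. With probability at least $1-8e^{-\Lambda}$,
\[
|\EE_{\hat U}f-\EE_Uf|\le\min\{\eta s+\eta^2,\ 2\eta\hat s+5\eta^2\}\le\eta.
\]
\end{lemma}

\begin{proof}
Let $F(v)$ be the average of $f$ over the unit sphere of $v^\perp$. Expand $f=\sum_kf_k$ in spherical harmonics. By the Funk--Hecke formula (see Klartag and Regev 2011),
\[
F-\EE_Uf=\sum_{j\ge1}(-1)^j\mu_jf_{2j},\qquad\mu_j=\prod_{i=1}^j\frac{2i-1}{d+2i-3}\le\left(\frac{2j}d\right)^j.
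\]
We use the hypercontractive inequality $\|f_k\|_t\le(t-1)^{k/2}\|f_k\|_2$ for $t\ge2$ (Beckner 1992). Since $\|f_{2j}\|_2\le s$ and $2\Lambda^2/d\le1/4$, the sum of the terms with $j\le\Lambda$ has $L^\Lambda$ norm at most
\[
s\sum_{j\le\Lambda}\left(\frac{2j\Lambda}d\right)^j\le\frac{2s\Lambda}d\sum_{j\ge1}j4^{1-j}\le\frac{4s\Lambda}d.
\]
By Markov's inequality, this sum exceeds $11s\Lambda/d$ in absolute value with probability at most $e^{-\Lambda}$. The remaining sum has $L^2$ norm at most $s\mu_\Lambda\le(2s\Lambda/d)8^{1-\Lambda}$. By Chebyshev's inequality, it exceeds $2s\Lambda/d$ in absolute value with probability at most $e^{-\Lambda}$.

Given $v$, Hoeffding's inequality shows that $|\EE_{\hat U}f-F(v)|\le\sqrt{\Lambda/(2J)}\le\eta^2$ except with probability $2e^{-\Lambda}$. Hence the bound $\beta:=\eta s+\eta^2$ holds except with probability $4e^{-\Lambda}$. Note that $\beta\le\eta$, because $s\le1/2$ and $\eta\le1/2$.

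Apply the same result to $(f-\EE_Uf)^2$, whose standard deviation under $U$ is at most $s$. When both bounds hold, $\hat s^2\ge s^2-\beta-\beta^2$. If $s<4\eta$, then $\beta\le5\eta^2$. Otherwise, $\beta\le5s^2/16$, so that $\hat s\ge0.8s$ and $\beta\le1.25\eta s\le2\eta\hat s$.
\end{proof}

\subsection{The Hidden Spike}

\noindent\textbf{The instance.} Put $\gamma:=2\sqrt{\Lambda/d}<1$, let $e_1$ be the first coordinate vector, and define
\[
\xi(\theta):=\gamma^{-1}\sign(\theta_1)(\theta-\theta_1e_1),\qquad\xi^i:=\xi(\theta^i).
\]
The feasible set is
\[
\X:=\conv\bigl(\B\cup\{\pm v/\gamma\}\bigr)\cap\{x:|x^\top\xi^i|\le1\ \ \forall i\in[J]\}.
\]
For a number $p\in(0,1]$ chosen below, let
\[
\PP^\star:=(1-p)\delta_0+\frac pJ\sum_{i\in[J]}\delta_{\xi^i},\qquad\ell(x,\xi):=\frac\sigma2p^{-1/q}\,\xi^\top x.
\]
The set $\X$ is symmetric, and $\gamma\B\subseteq\X\subseteq\gamma^{-1}\B$. The facets ensure that $\|\ell(x,\txi)\|_q\le\sigma/2$ on $\X$. This gives (A), and it gives boundedness when $q=\infty$. Since $\|\xi^i\|\le1/\gamma$ and $\gamma^{-2}\le d$, Assumption (B) holds with $G=\sigma d$.

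We use the standard bound for spherical caps (Ball 1997, Lemma 2.2). If $\theta$ is uniform on the unit sphere of $\RR^d$ or of a fixed hyperplane through the origin, then for every fixed $w$,
\begin{equation}\label{eq:cap}
\Pr\bigl(|w^\top\theta|>\gamma\|w\|\bigr)\le2e^{-(d-1)\gamma^2/2}\le2e^{-\Lambda}.
\end{equation}

\noindent\textbf{Reference answers.} For $\xi\in\RR^d$, let $\X_\xi:=\B\cap\{x:|\xi^\top x|\le1\}$. We answer the oracle calls of the procedure as for $\X_0=\B$. When a statistic calls the oracle on input $\xi$, we answer as for $\X_\xi$. Each statistic thereby becomes a fixed function $\phi$. Its reference answer is
\[
(1-p)\phi(0)+p\,\EE_U[\phi(\xi(\theta))].
\]

\noindent\textbf{Validity of the oracle answers.} Consider a call answered for $\X_\xi$, where $\xi\in\{0,\xi^1,\dots,\xi^J\}$. Its answer $x$ maximizes a linear function $w^\top y$ over $y\in\X_\xi$. For the projection of a point $z$, we take $w=z-x$. By duality, we can write $w=w'+t\xi$ with $w^\top x=\|w'\|+|t|$. Suppose that
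\begin{equation}\label{eq:good}
|v^\top w'|\le\gamma\|w'\|\qquad\text{and}\qquad|x^\top\xi^j|\le1\quad\forall j\in[J].
\end{equation}
Then $x\in\X$, and every $y\in\X$ satisfies $w^\top y\le\|w'\|+|t|=w^\top x$. A projection answer is therefore correct for $\X$. A least-norm maximizer is also correct, because any maximizer over $\X$ of norm at most $\|x\|$ lies in $\X_\xi$.

Each inequality in \eqref{eq:good} fails with probability at most $2e^{-\Lambda}$. For $\xi=0$, the vectors $x$ and $w'$ are fixed, and \eqref{eq:cap} applies directly. For $\xi=\xi^i$, they depend only on $\theta^i$. Given $\theta^i$, the vector $v$ is uniform on the unit sphere of $(\theta^i)^\perp$. Given $v$ and $\theta^i$, each $\theta^j$ with $j\ne i$ is uniform on the unit sphere of $v^\perp$. Thus \eqref{eq:cap} applies again, using $\|x-x_1e_1\|\le1$. The inequality for $j=i$ holds because $x\in\X_{\xi^i}$.

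There are at most $Q+Q^2(J+1)$ calls to consider. When \eqref{eq:good} holds for all of them, each requested statistic agrees with its reference function $\phi$ on the support of $\PP^\star$.

\medskip
\noindent\textbf{Validity of the estimates.} Apply Lemma~\ref{lem:equator} to $f(\theta):=\phi(\xi(\theta))$ for each requested statistic. The error of the reference answer is $p|\EE_{\hat U}f-\EE_Uf|$, and $\Var(\phi)\ge p\hat s^2$. The error is therefore at most
\[
\min\left\{p\eta,\ 2\eta\sqrt{p\Var(\phi)}+5p\eta^2\right\}.
\]
It respects \eqref{eq:types} if we choose
\begin{equation}\label{eq:p}
p:=\min\left\{1,\frac1{5n\eta^2}\right\}\ \text{in case (i)},\qquad p:=\min\left\{1,\frac1{\eta\sqrt n}\right\}\ \text{in case (ii)}.
\end{equation}

\noindent\textbf{Excess risk.} Let $\hat x$ be the reference output. Let $b(\theta)$ be $\hat x^\top\xi(\theta)$ clipped to $[-1,1]$. Changing the sign of $\theta_1$ shows that $\EE_Ub=0$. If $\hat x\in\X$, no clipping occurs at any $\theta^i$. Lemma~\ref{lem:equator}, applied to $(1+b)/2$, then gives
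\[
\frac1J\sum_{i\in[J]}\hat x^\top\xi^i\ge-2\eta\ge-\frac1{128\Lambda}.
\]

Now let $x^\circ:=\sign(v_1)v/\gamma$. Since $\theta^i\perp v$,
\[
(x^\circ)^\top\xi^i=-|\theta^i_1|\,|v_1|/\gamma^2.
\]
Thus $x^\circ\in\X$ whenever $|v_1|$ and all $|\theta^i_1|$ are at most $\gamma$. These are $J+1$ further events of the form \eqref{eq:cap}.

Under $U$, the function $|\theta_1|$ has mean at least $\sqrt{2/(\pi d)}$ and standard deviation at most $1/\sqrt d$. One more application of Lemma~\ref{lem:equator} gives $\EE_{\hat U}|\theta_1|\ge1/(2\sqrt d)$. The density of $v_1$ is at most $\sqrt{d/(2\pi)}$, so $|v_1|\ge1/(8\sqrt d)$ with probability at least $0.9$. On these events,
\[
\frac1J\sum_{i\in[J]}(x^\circ)^\top\xi^i\le-\frac1{16d\gamma^2}=-\frac1{64\Lambda}.
\]

The total failure probability is at most $0.1+40Q^2J^2e^{-\Lambda}\le0.1+40/d^2<1/3$. Outside the failure event, $\hat x$ has excess risk at least
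\begin{equation}\label{eq:spike}
\frac{\sigma p^{1-1/q}}{256\Lambda}.
\end{equation}

\subsection{The Cube Instance and Completion of the Proofs}\label{app:cube}

The term $\sqrt{d/n}$ is known (Feldman et al.\ 2021). We include a proof for our estimator model. Let $\X=[-1,1]^d$ and $\ell(x,\xi)=\frac\sigma2\xi^\top x$. Put $\alpha:=\frac12\min\{1,\sqrt{d/(n\Lambda)}\}$. For uniform $u\in\{\pm1\}^d$, let $\PP_u$ give mass $(1\pm\alpha u_j)/(2d)$ to $\pm e_j$. The reference answers are means under the uniform distribution $\PP_0$ on these $2d$ points.

For a statistic $\phi$, set $a_j:=(\phi(e_j)-\phi(-e_j))/2$. Since $\PP_0\le2\PP_u$, we have $\|a\|^2/d\le\Var_{\PP_0}(\phi)\le2\Var_{\PP_u}(\phi)$. By Hoeffding's inequality, except with probability $2e^{-\Lambda}$,
\[
|\EE_{\PP_u}\phi-\EE_{\PP_0}\phi|=\frac\alpha d|u^\top a|\le\frac\alpha d\sqrt{2\Lambda}\,\|a\|\le\sqrt{\Var_{\PP_u}(\phi)/n}.
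\]
Similarly, a feasible reference output satisfies $|u^\top\hat x|\le\sqrt{2\Lambda d}\le d/2$. All these bounds hold with probability at least $1-2(Q+1)e^{-\Lambda}>2/3$. Since $L(x)=\sigma\alpha u^\top x/(2d)$, the excess risk is then at least $\sigma\alpha/4$. The feasible set here is known to the procedure.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Substituting \eqref{eq:p} into \eqref{eq:spike} proves (ii). In case (i), it gives the bound $c\sigma\Lambda^{-3}\min\{1,d^2/n\}^{1-1/q}$. The cube instance has all the stated properties and gives $c\sigma\Lambda^{-1/2}\min\{1,\sqrt{d/n}\}$. Choosing the instance with the larger bound proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
For a polynomial budget, $\Lambda=O(\log d)$. The lower bounds thus follow from Theorem~\ref{thm:lower} for large $d$. The range-type upper bound is the quoted result of Feldman et al.\ (2021).

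For the variance-type upper bound, shift the loss into $[0,1]$ and restrict the problem to $(1-1/n)\X$. By convexity, the optimal value rises by at most $1/n$. Every point of the smaller set is the center of a ball of radius $r/n$ contained in $\X$, so the subgradients there have norm at most $n/r$. Theorem~\ref{thm:upper} applies with $q=\infty$ and $\kappa=O(\log(nR/r))$.
\end{proof}

\section{Proofs of Section~\ref{sec:known}}

\subsection{Variance-Type Estimates}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Rescale the loss to $[0,1]$ and put $m:=d+1$. At points outside the interior of $\X$, we cut with a halfspace containing $\X$. By Lemma~\ref{lem:ellipsoid}, it suffices to construct a $C\sqrt{m/n}$-minorant at an interior point $x$ from $O(m^2)$ estimates.

Identify affine functions with vectors in $\RR^m$. Let $\mathcal C$ be the set of affine functions $b$ with $b\ge0$ on $\X$ and $b(x)\le1$. It is compact and spans $\RR^m$. Almost surely, it contains
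\[
b_\xi(y):=1-\ell(x,\xi)-g(x,\xi)^\top(y-x),
\]
where $g(x,\xi)$ is a measurable subgradient.

By the theorem of Kiefer and Wolfowitz (1960), there are at most $m^2$ points $b_i\in\mathcal C$ and probability weights $\pi_i$ such that $\Sigma:=\sum_i\pi_ib_ib_i^\top$ is invertible and $b^\top\Sigma^{-1}b\le m$ on $\mathcal C$. The functions $\psi_i(\xi):=b_i^\top\Sigma^{-1}b_\xi$ therefore satisfy
\[
b_\xi=\sum_i\pi_i\psi_i(\xi)b_i,\qquad\sum_i\pi_i\psi_i(\xi)^2\le m,\qquad|\psi_i(\xi)|\le m.
\]

Let $\nu_i:=\EE\psi_i^2$. By \eqref{eq:second}, its estimate $\hat\nu_i$ has error at most $m\sqrt{\nu_i/n}+2m^2/n\le\nu_i/2+3m^2/n$. Thus $\bar\nu_i:=2\hat\nu_i+6m^2/n$ satisfies
\[
\nu_i\le\bar\nu_i\le3\nu_i+12m^2/n.
\]
Set $t_i:=\sqrt{\bar\nu_i/n}+2m/n$ and $u_i:=\hat\mu(\psi_i)+t_i$. Then $0\le u_i-\EE\psi_i\le2t_i$.

Define $A_x:=1-\sum_i\pi_iu_ib_i$. Since each $b_i$ is nonnegative on $\X$, we have $A_x\le1-\EE b_{\txi}\le L$ there. Since $b_i(x)\le1$, Jensen's inequality gives
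\[
L(x)-A_x(x)\le2\sum_i\pi_it_i\le2\sqrt{\frac{3m+12m^2/n}n}+\frac{4m}n\le12\sqrt{\frac mn}.
\]
This is the required minorant.
\end{proof}

\subsection{Range-Type Estimates}

\begin{proof}[Proof of Theorem~\ref{thm:hinge}]
Let $k\to\infty$ and $K:=2^k$. Expectations $\EE_z$ and norms refer to uniform $z\in\{\pm1\}^k$. Put $s(z):=\sum_iz_i$ and $z^A:=\prod_{i\in A}z_i$. We use the identity
\begin{equation}\label{eq:walsh}
e^{\mathrm its(z)}=\sum_{A\subseteq[k]}(\cos t)^{k-|A|}(\mathrm i\sin t)^{|A|}z^A.
\end{equation}

\noindent\textbf{A nonnegative polynomial of low degree.} Let $\chi:=\cos(\pi s/4)$ and $f:=\cos(\pi s/8)$, so that $2f^2=1+\chi$. By \eqref{eq:walsh}, every Walsh coefficient of $\chi$ is at most $K^{-1/2}$ in absolute value. In particular, $\EE_z\chi=o(1)$. Taking $t=\pi/2$ shows that $\EE_z\chi^2=1/2$.

Let $f_0$ be the Walsh expansion of $f$ truncated at degree $0.15k$. Since $\sin^2(\pi/8)<0.147$, identity \eqref{eq:walsh} gives
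\[
\|f-f_0\|_2^2\le\Pr\bigl(\mathrm{Bin}(k,\sin^2(\pi/8))>0.15k\bigr)=o(1).
\]
The polynomial $y:=f_0^2/\EE_zf_0^2$ is nonnegative, has mean one, and has degree at most $0.3k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
\|y-(1+\chi)\|_1=o(1).
\end{equation}

\noindent\textbf{The instance.} Index the coordinates of $x$ by pairs $(j,A)$ with $j\in[K]$ and $1\le|A|\le0.3k$. The binary entropy of $0.3$ is below $0.8813$. Hence $K\le d\le K^{1.8813}$, and $K\ge d^{0.5315}$.

Let $\Xi$ consist of the $K^2\le d^2$ vectors $\xi_{j,z}$ defined by
\[
\xi_{j,z}^\top x=\sum_Ax_{j,A}z^A.
\]
A point of $\X$ is then a list of $K$ nonnegative polynomials $x_j(z):=1+\xi_{j,z}^\top x$, each of mean one and degree at most $0.3k$. Their coefficients lie in $[-1,1]$, so $\X$ is a polytope. The loss at $\xi_{j,z}$ is $\max\{0,2-x_j(z)\}$.

Draw $u^1,\dots,u^K$ independently and uniformly from $\{\pm1\}^k$, and write $zu^j$ for the coordinatewise product. Let $\PP_0$ be uniform on $\Xi$, and let $\PP_u$ have density
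\[
1+\tfrac12\bigl(\chi(zu^j)-\EE_z\chi\bigr)\in[0,2]
\]
with respect to $\PP_0$. The reference answers are means under $\PP_0$.

\medskip
\noindent\textbf{Validity of the estimates.} For a fixed statistic $\phi$,
\[
\EE_{\PP_u}\phi-\EE_{\PP_0}\phi=\frac1K\sum_{j\in[K]}F_j,\qquad F_j:=\tfrac12\EE_z\bigl[\phi(\xi_{j,z})\bigl(\chi(zu^j)-\EE_z\chi\bigr)\bigr].
\]
The variables $F_j$ are independent, centered, and bounded by one. Parseval's identity and the bound on the coefficients of $\chi$ give $\Var(F_j)\le1/(4K)$. Bernstein's inequality therefore yields
\[
\Pr\Bigl(\Bigl|\sum_jF_j\Bigr|>t\Bigr)\le2e^{-t}\qquad\text{for }t\ge3/2.
\]
Take $t=2d^{0.001}$. For large $d$, we have $t/K\le d^{-0.53}\le1/\sqrt n$. By a union bound, all reference answers are valid with probability $1-o(1)$. If the reference output $\hat x$ is feasible, we include the statistic $\ell(\hat x,\cdot)/2$ in this union bound.

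\medskip
\noindent\textbf{Excess risk.} Every $x\in\X$ has $L_{\PP_0}(x)\ge1$, because each $x_j$ has mean one. Hence $L_{\PP_u}(\hat x)\ge1-o(1)$ on the event above. On the other hand, the polynomials $x_j(z):=y(zu^j)$ define a feasible decision. By \eqref{eq:l1}, its expected loss under $\PP_u$ is
\[
\EE_z\bigl[(1+\chi/2)(1-\chi)\bigr]+o(1)=\tfrac34+o(1).
\]
The excess risk is therefore at least $1/5$ for all sufficiently large $k$.
\end{proof}

\end{document}
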